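# A Dimension-Counting Proof of the Sampling Density Bounds for Jointly Bandlimited Time-vertex Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng, Feng, Yu, Ji and Hu gave a lower bound on the density at which each subset of vertices must be sampled for stable recovery of a jointly bandlimited time-vertex graph signal whose spectral supports are finite unions of intervals. Their proof invokes a multichannel form of Landau's density theorem. In this paper, we prove the same bound, under the same assumptions, from first principles. A linear system with more unknowns than equations produces a signal $\mathbf X$ that vanishes at all samples in a time window and for which $t^r\mathbf X$ is again bandlimited, with controlled norm. The lower stability inequality for $\mathbf X$ and the upper one for $t^r\mathbf X$ then give the bound. The argument uses no eigenvalues, dual frames or tail estimates, and it applies unchanged to infinite sequences.

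**Highlights**

- For spectra that are finite unions of intervals, the density bounds follow from a dimension count, integration by parts and Parseval's identity.
- One proof covers continuous and discrete time and every subset of the sampled vertices.
- The proof gives an explicit lower bound on the number of samples in every time window.

## 1. Introduction

A time-vertex graph signal (TVGS) attaches a function of time to each vertex of a graph [2, 3]. It is called continuous (CTVGS), discrete (DTVGS) or finite (FTVGS) when the time axis is $\mathbb R$, $\mathbb Z$ or a finite set, respectively. It is jointly bandlimited (JBL) when each of its graph Fourier components occupies a prescribed set of temporal frequencies.

Sheng *et al.* [1] asked how densely such a signal must be sampled. Their main result, [1, Theorem 1], treats CTVGS whose frequency sets are finite unions of intervals. It bounds the sampling rate on a vertex subset from below by the joint bandwidth minus a rank term contributed by the other sampled vertices. They deduce it from the multiple-input multiple-output density theorem of Venkataramani and Bresler [4], which contains all of the analysis. For a graph with one vertex, the statement is already Landau's necessary condition for multiband sampling [5].

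Landau's condition has been proved in several ways. The original proof estimates the eigenvalues of time-frequency limiting operators. Gröchenig and Razafinjatovo [7], following Ramanathan and Steger [6], compare the sampling set with a reference system by means of a dual frame and a homogeneous approximation property. Iosevich and Kolountzakis [8] and Nitzan and Olevskii [9] compare it with a continuous family of kernels, and [10] describes the proof in [9] as the simplest. A further streamlined argument, which projects onto a span of dual frame vectors, was given for Gabor frames in [11] and for coherent frames in [12].

All of these methods must show that the samples outside a long window contribute little. They do so by bounding the number of samples per unit interval and then estimating tail sums. We avoid that step. If $\mathbf X$ vanishes at the samples in $[-R,R]$, then $R^r|\mathbf X|\le|t^r\mathbf X|$ at *every* sample. When $t^r\mathbf X$ lies in the signal space, the definition of stability already controls the right-hand side. Taking an $r$-th root then removes the stability constants.

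The contributions of this paper are as follows.

- We give a short, self-contained proof of [1, Theorem 1] under its original assumptions, with an explicit bound in each window (Theorem 1).
- We obtain the DTVGS bound by the same proof, and the FTVGS bound by rank-nullity (Theorems 2 and 3).

The density inequality itself is due to [4, 1], and several of our ingredients are classical. Counting dimensions to find a signal that vanishes at the samples in a window is Landau's idea [5]. Our norm estimate is the $L^2$ Bernstein inequality for trigonometric polynomials, and removing a constant by taking roots is the familiar power trick. Spending a few linear conditions in order to multiply or divide a bandlimited function by $t$ is also standard; see [13] for a use within the eigenvalue method. To our knowledge, what is new is to apply the two stability inequalities to the pair $\mathbf X$, $t^r\mathbf X$ in place of the earlier machinery.

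Section 2 sets up the models and Section 3 formulates the problem. Sections 4, 5 and 6 treat CTVGS, DTVGS and FTVGS. Section 7 gives an example and a comparison, and Section 8 concludes.

## 2. Models

### 2.1 Continuous time-vertex graph signals

Let $\mathcal V$ be the vertex set, $N=|\mathcal V|$, and let $\mathbf U=[\mathbf u_1,\dots,\mathbf u_N]$ be the graph Fourier basis. We use only that $\mathbf U$ is invertible, so the graph may be directed or undirected. The submatrix with rows $\Theta$ and columns $\mathcal I$ is $\mathbf U(\Theta,\mathcal I)$, and an empty matrix has rank zero. We write $j=\sqrt{-1}$ and measure frequency in cycles per unit time.

The time axis is $\mathcal T=\mathbb R$. As in [1, Section 4.1], the spectral supports $\mathcal F_1,\dots,\mathcal F_N$ are finite unions of intervals and have finite measure. Some may be empty. Put

$$
\mathcal F=\bigcup_i\mathcal F_i,\qquad \mathcal I_f=\{i:f\in\mathcal F_i\},\qquad \mathcal I=\bigcup_f\mathcal I_f .
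$$

With $\mu$ denoting Lebesgue measure, the *joint bandwidth* is

$$
B=\sum_i\mu(\mathcal F_i)=\int_{\mathcal F}|\mathcal I_f|\,df .
$$

**Definition 1.** The space $\mathcal{BL}$ of JBL signals consists of the functions on $\mathcal V\times\mathcal T$ of the form

$$
\mathbf X(\cdot,t)=\int_{\mathcal F}\mathbf g(f)\,e^{j2\pi ft}\,df, \tag{1}
$$

where $\mathbf g\in L^2(\mathcal F;\mathbb C^N)$ and $\mathbf g(f)\in\operatorname{span}\{\mathbf u_i:i\in\mathcal I_f\}$ for almost every $f$.

Equivalently, the $i$-th entry of the joint Fourier transform $\mathbf U^{-1}\mathbf g$ vanishes outside $\mathcal F_i$. The space is invariant under time shifts. By Parseval's identity, the norm in $L^2(\mathcal V\times\mathcal T)$ satisfies

$$
\|\mathbf X\|^2=\int_{\mathcal F}|\mathbf g(f)|^2\,df . \tag{2}
$$

### 2.2 Discrete time-vertex graph sequences

Here $\mathcal T=\mathbb Z$, frequency is measured in cycles per sample, and each $\mathcal F_i$ is a finite union of intervals in $[-\frac12,\frac12]$. Definition 1 is unchanged. The space is invariant under integer shifts, and (2) holds for the $\ell^2$ norm.

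### 2.3 Finite time-vertex graph sequences

Here $|\mathcal T|=T<\infty$. Given a temporal Fourier basis $\mathbf U_{\mathcal T}$, the matrix $\mathbf U_{\mathcal J}=\mathbf U\otimes\mathbf U_{\mathcal T}$ is invertible, with rows indexed by $\mathcal V\times\mathcal T$. The space $\mathcal{BL}$ is the span of a prescribed set $\mathcal N$ of its columns, and $B=|\mathcal N|$.

## 3. Problem Formulation

**Definition 2.** A set $\mathcal S\subseteq\mathcal V\times\mathcal T$ is *stable* for a signal space $\Gamma$, with constants $0<A\le C<\infty$, if

$$
A\|\mathbf X\|^2\le\sum_{(v,t)\in\mathcal S}|\mathbf X(v,t)|^2\le C\|\mathbf X\|^2\qquad\text{for all }\mathbf X\in\Gamma. \tag{3}
$$

For $\mathcal T=\mathbb R$ or $\mathbb Z$, the *rate* of $\mathcal S$ is

$$
\rho(\mathcal S)=\liminf_{R\to\infty}\frac{|\mathcal S\cap(\mathcal V\times[-R,R])|}{2R}.
$$

The sampling density of [1] is $D(\mathcal S)=\rho(\mathcal S)/N$.

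Let $\mathcal S'_{\mathcal G}\subseteq\mathcal V$ be the set of vertices available for sampling, and let $\mathcal S\subseteq\mathcal S'_{\mathcal G}\times\mathcal T$. For $\Theta\subseteq\mathcal S'_{\mathcal G}$, put

$$
\Theta^c=\mathcal S'_{\mathcal G}\setminus\Theta,\qquad 
\mathcal S_\Theta=\mathcal S\cap(\Theta\times\mathcal T),\qquad 
\mathcal{BL}_\Theta=\{\mathbf X\in\mathcal{BL}:\mathbf X(\Theta^c,\cdot)=0\}.
$$

Our goal is to bound the size of $\mathcal S_\Theta$ from below. The only assumption on the samples is:

> **(H)** $\mathcal S_\Theta$ is stable for $\mathcal{BL}_\Theta$, with constants $A$ and $C$.

If $\mathcal S$ is stable for $\mathcal{BL}$, then (H) holds for every $\Theta$, because signals in $\mathcal{BL}_\Theta$ vanish on $\mathcal S\setminus\mathcal S_\Theta$. It also holds if $\mathcal S_\Theta$ is itself stable for $\mathcal{BL}$.

In [1], $\mathcal S'_{\mathcal G}$ is chosen so that $\mathbf U(\mathcal S'_{\mathcal G},\mathcal I)$ is invertible, and the theorem is phrased for the restricted signal $\mathbf X(\mathcal S'_{\mathcal G},\cdot)$. In that case

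$$
\mathbf X=\mathbf U(\mathcal V,\mathcal I)\,\mathbf U(\mathcal S'_{\mathcal G},\mathcal I)^{-1}\,\mathbf X(\mathcal S'_{\mathcal G},\cdot),
$$

so the restricted and full signals have equivalent norms. Thus the hypothesis of [1] implies (H), whichever norm is used.

## 4. Critical Sampling and Reconstruction of CTVGS

### 4.1 Critical sampling of CTVGS

The endpoints of the $\mathcal F_i$ cut $\mathcal F$, up to finitely many points, into disjoint subbands $J_k=(f_k,f_k+w_k)$, $k=1,\dots,K$. On $J_k$ the set $\mathcal I_f$ has a constant value $\mathcal I^k$. The vectors that are allowed in this subband and vanish on $\Theta^c$ form the space

$$
W_k=\{\mathbf U(\mathcal V,\mathcal I^k)\mathbf a:\ \mathbf U(\Theta^c,\mathcal I^k)\mathbf a=0\}.
$$

The columns of $\mathbf U$ are independent, so $W_k$ has dimension $d_k=|\mathcal I^k|-\operatorname{rank}\mathbf U(\Theta^c,\mathcal I^k)$. We set

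$$
d=\sum_k d_k,\qquad 
B_\Theta=\sum_k w_kd_k=B-\int_{\mathcal F}\operatorname{rank}\mathbf U(\Theta^c,\mathcal I_f)\,df .
$$

**Theorem 1.** *Let $\mathcal T=\mathbb R$, let each $\mathcal F_i$ be a finite union of bounded intervals, and assume (H). For $t_0\in\mathcal T$ and $R>0$, let $n$ be the number of $(v,t)\in\mathcal S_\Theta$ with $|t-t_0|\le R$. Then, for every integer $r\ge1$,*

$$
n\ \ge\ 2RB_\Theta\,(A/C)^{1/(2r)}-(r+1)d. \tag{4}
$$

*Consequently,*

$$
D(\mathcal S_\Theta)\ \ge\ \frac1N\left(B-\int_{\mathcal F}\operatorname{rank}\mathbf U(\Theta^c,\mathcal I_f)\,df\right). \tag{5}
$$

*Proof.* We may assume $n<\infty$, $B_\Theta>0$ and, after a time shift, $t_0=0$. Define $L>0$ by

$$
2LB_\Theta=n+(r+1)d .
$$

Given vectors $\mathbf c_{k,m}\in W_k$, indexed by $k$ and by the integers $m$ with $|m|\le w_kL$, put

$$
\mathbf p_k(f)=\sum_m\mathbf c_{k,m}\,e^{-j2\pi mf/w_k},\qquad 
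\mathbf X(\cdot,t)=\sum_k\int_{J_k}\mathbf p_k(f)\,e^{j2\pi ft}\,df . \tag{6}
$$

Since $\mathbf p_k$ takes values in $W_k$, every signal of this form lies in $\mathcal{BL}_\Theta$. The exponentials in $\mathbf p_k$ are orthogonal on $J_k$, so (2) gives

$$
\|\mathbf X\|^2=\sum_{k,m}w_k|\mathbf c_{k,m}|^2. \tag{7}
$$

*Step 1: choose the coefficients.* The number of scalar unknowns is

$$
\sum_k d_k\bigl(2\lfloor w_kL\rfloor+1\bigr)>2LB_\Theta-d=n+rd .
$$

We impose the following homogeneous linear conditions.

- (a) $\mathbf X$ vanishes at the $n$ points of $\mathcal S_\Theta$ with $|t|\le R$.
- (b) The derivatives $\mathbf p_k^{(l)}(f_k)$ vanish for all $k$ and $0\le l<r$.

Since $\mathbf p_k^{(l)}(f_k)\in W_k$, (b) amounts to $rd$ scalar equations. There are more unknowns than equations, so we can fix a nonzero solution. By (7), $\|\mathbf X\|>0$.

*Step 2: multiply by $t^r$.* The polynomial $\mathbf p_k$ has period $w_k$, so (b) holds at both ends of $J_k$. Integrating by parts $r$ times therefore produces no boundary terms:

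$$
t^r\int_{J_k}\mathbf p_k(f)\,e^{j2\pi ft}\,df=\int_{J_k}\frac{\mathbf p_k^{(r)}(f)}{(-j2\pi)^r}\,e^{j2\pi ft}\,df .
$$

Hence $t^r\mathbf X$ is again of the form (6), with coefficients $(m/w_k)^r\mathbf c_{k,m}$. In particular $t^r\mathbf X\in\mathcal{BL}_\Theta$. Since $|m/w_k|\le L$, (7) gives $\|t^r\mathbf X\|\le L^r\|\mathbf X\|$.

*Step 3: apply stability.* By (a), each point of $\mathcal S_\Theta$ at which $\mathbf X$ is nonzero has $|t|>R$. Applying (H) to $\mathbf X$ and to $t^r\mathbf X$, we get

$$
AR^{2r}\|\mathbf X\|^2\le\sum_{(v,t)\in\mathcal S_\Theta}R^{2r}|\mathbf X(v,t)|^2\le\sum_{(v,t)\in\mathcal S_\Theta}|t^r\mathbf X(v,t)|^2\le CL^{2r}\|\mathbf X\|^2 .
$$

Thus $L\ge R(A/C)^{1/(2r)}$, which is (4). Dividing (4) by $2R$ and letting $R\to\infty$ gives $\rho(\mathcal S_\Theta)\ge B_\Theta(A/C)^{1/(2r)}$. Letting $r\to\infty$ gives (5). $\square$

Inequality (5) is [1, Theorem 1]. Because (4) is uniform in $t_0$, the same limits prove the bound for the lower Beurling density, in which the count is first minimized over the position of the window.

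The choices $\Theta=\mathcal S'_{\mathcal G}$ and $\Theta=\{v\}$ give the two corollaries stated in [1].

**Corollary 1.** *For spectra as in Theorem 1, let $\mathcal S\subseteq\mathcal S'_{\mathcal G}\times\mathbb R$ be stable for $\mathcal{BL}$. Then $D(\mathcal S)\ge B/N$, and every $v\in\mathcal S'_{\mathcal G}$ satisfies*

$$
\rho(\mathcal S_{\{v\}})\ge B-\int_{\mathcal F}\operatorname{rank}\mathbf U(\mathcal S'_{\mathcal G}\setminus\{v\},\mathcal I_f)\,df .
$$

### 4.2 Multi-band sampling scheme for CTVGS

The scheme of [1] reaches the total rate $B$ by sampling after bandpass filtering. We recall it for completeness; it plays no role in Theorem 1. Let $\mathbf X^k$ be the filtered signal obtained by restricting the integral (1) to $J_k$.

**Proposition 1** (the scheme of [1]). *For spectra as in Theorem 1, every $\mathbf X\in\mathcal{BL}$ is stably determined by uniform samples of the filtered signals $\mathbf X^k$, taken on at most $|\mathcal I|$ vertices at total rate $B$.*

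*Proof.* A matrix with independent columns has a set of rows forming an invertible matrix. We can therefore choose $\mathcal S'_{\mathcal G}$ with $\mathbf U(\mathcal S'_{\mathcal G},\mathcal I)$ invertible, and then $\mathcal S^k_{\mathcal G}\subseteq\mathcal S'_{\mathcal G}$ with $\mathbf U(\mathcal S^k_{\mathcal G},\mathcal I^k)$ invertible. Sample $\mathbf X^k$ on $\mathcal S^k_{\mathcal G}\times w_k^{-1}\mathbb Z$. The total rate is $\sum_k w_k|\mathcal I^k|=B$.

Let $\mathbf g_k$ consist of the entries of $\mathbf g$ indexed by $\mathcal S^k_{\mathcal G}$. By Parseval's identity for Fourier series on $J_k$, the samples of $\mathbf X^k$ have energy $w_k\int_{J_k}|\mathbf g_k|^2\,df$. On $J_k$ we have

$$
\mathbf g=\mathbf U(\mathcal V,\mathcal I^k)\,\mathbf U(\mathcal S^k_{\mathcal G},\mathcal I^k)^{-1}\mathbf g_k ,
$$

so this energy lies between two fixed positive multiples of $\int_{J_k}|\mathbf g|^2\,df$. Summing over $k$ and using (2) proves stability. $\square$

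## 5. Critical Sampling of DTVGS

The subbands and the numbers $d$ and $B_\Theta$ are defined as in Section 4.1. The sampling ratios are normalized as in [1, Theorem 3] and its corollaries: $R_D(\mathcal S_\Theta)=\rho(\mathcal S_\Theta)/|\Theta|$ for a nonempty vertex subset, while the total ratio is $\rho(\mathcal S)/N$.

**Theorem 2.** *Let $\mathcal T=\mathbb Z$, let each $\mathcal F_i\subseteq[-\frac12,\frac12]$ be a finite union of intervals, and assume (H) with $\Theta\ne\emptyset$. Then (4) holds, and*

$$
R_D(\mathcal S_\Theta)\ge\frac1{|\Theta|}\left(B-\int_{\mathcal F}\operatorname{rank}\mathbf U(\Theta^c,\mathcal I_f)\,df\right).
$$

*Proof.* The time axis enters the proof of Theorem 1 only through shift invariance and (2). Both hold on $\mathbb Z$. The same proof therefore gives (4) and $\rho(\mathcal S_\Theta)\ge B_\Theta$. $\square$

In particular, a set that is stable for $\mathcal{BL}$ has total ratio at least $B/N$.

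## 6. Critical Sampling of FTVGS

On a finite time axis, the dimension count alone suffices. The next statement is [1, Theorem 5].

**Theorem 3.** *Let $|\mathcal T|=T<\infty$, and assume (H) with $\Theta\neq\emptyset$. Then*

$$
R_F(\mathcal S_\Theta):=\frac{|\mathcal S_\Theta|}{|\Theta|T}\ge\frac{B-\operatorname{rank}\mathbf U_{\mathcal J}(\Theta^c\times\mathcal T,\mathcal N)}{|\Theta|T}.
$$

*Proof.* By rank-nullity, the numerator on the right is $\dim\mathcal{BL}_\Theta$. By (H), restriction to $\mathcal S_\Theta$ is injective on $\mathcal{BL}_\Theta$. $\square$

## 7. Example and Discussion

### 7.1 An example of CTVGS

Take two vertices joined by an edge, with $\mathbf u_1=(1,1)^T/\sqrt2$ and $\mathbf u_2=(1,-1)^T/\sqrt2$. Let $\mathcal F_1=[0,3]$, $\mathcal F_2=[0,1]$ and $\mathcal S'_{\mathcal G}=\mathcal V$. The subbands are $(0,1)$ and $(1,3)$.

For $\Theta=\mathcal V$ we have $(d_1,d_2)=(2,1)$, so $B_\Theta=4$. For a single vertex we have $(d_1,d_2)=(1,0)$, so $B_\Theta=1$. A stable set thus needs rate at least $1$ on each vertex and at least $4$ in total. If moreover $A=C$, then (4) with $r=1$ shows that every closed window of length $2R$ contains at least $8R-6$ samples.

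### 7.2 Discussion

*Ingredients.* Table 1 lists how each method counts the degrees of freedom in a window and how it handles the samples outside.

**Table 1.** Methods for proving the density bound.

| Method | Count inside the window | Samples outside the window |
|---|---|---|
| Concentration operators [5] | Eigenvalue estimates | Separation of samples and concentration of eigenfunctions |
| Comparison with a reference system [6, 7] | Dual frame and a trace estimate | Homogeneous approximation property |
| Comparison with a continuous family [9–12] | Dual frame and integral identities for kernels | Local bound on the sample count and kernel tail estimates |
| Theorem 1 | More unknowns than equations | The upper inequality in (3), applied to $t^r\mathbf X$ |

*Scope.* Step 2 needs the spectra to consist of intervals. This is the standing assumption of [1], so no case of that theorem is lost. The earlier methods also reach more general measurable spectra, which we do not treat.

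*Remainder term.* Suppose $B_\Theta>0$ and put $\gamma=\ln(C/A)$. Using $e^{-x}\ge1-x$ in (4) with $r=\lfloor\sqrt{RB_\Theta\gamma/d}\rfloor+1$ gives

$$
n\ge 2RB_\Theta-2\sqrt{dRB_\Theta\gamma}-2d .
$$

All constants here are explicit. For scalar multiband signals, Landau [5] obtains a smaller remainder, of order $\log R$. The density theorem requires only a remainder $o(R)$.

## 8. Conclusion

For spectral supports that are finite unions of intervals, we have proved the sampling lower bounds of [1] without appeal to any earlier density theorem. A fixed number of linear conditions at the band edges keeps $t^r\mathbf X$ inside the signal space, and these conditions have no effect on the density. The bound then follows directly from the definition of stable sampling. With $N=1$, the argument is also an elementary proof of Landau's necessary condition for sampling multiband signals.
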